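# Fair Routing in Exact Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a network shares bandwidth by max-min fairness, a routing algorithm chooses only the paths, and the rates settle at the equilibrium for those paths. For single-source unsplittable routing in unit-capacity directed graphs, Kleinberg, Rabani and Tardos gave a coordinate-wise 2-approximation whose rates meet the equilibrium condition only up to a factor of two. They asked for a good approximation that meets it exactly.

We answer this question under both of their notions of approximation. For unit capacities, we find paths in polynomial time whose exact equilibrium gives each terminal a rate $\Omega(\lambda/\log^4(2/\lambda))$, where $\lambda$ is its rate in the fairest fractional flow with rates capped at one. For $k$ terminals, this is a coordinate-wise $O(\log^4 k)$-approximation.

For general capacities, a second polynomial-time algorithm gives a prefix-sum 4-approximation, in exact equilibrium, to every fractional flow whose rates are at most the smallest capacity. The fairest unsplittable routing itself is a prefix-sum 2-approximation to every such flow, and this factor is tight.

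## 1 Introduction

**Routing under fair flow control.** Path selection and rate control are usually separate tasks. Once paths are chosen, a max-min fair protocol raises the rate of each connection until further growth would hurt a connection that is no better off. The routing algorithm cannot tell a connection to stop earlier. A guarantee for the chosen paths should therefore concern the rates that the protocol actually produces.

Megiddo [9] showed how to compute the fairest allocation from a single source when connections may be split among many paths. Kleinberg, Rabani and Tardos [5] studied the case of one path per connection, and proved it NP-complete even with unit capacities. Their approximation algorithm for general graphs prescribes rates that need not be those of the protocol. In this work we remove that relaxation.

**Formulating the problem: Equilibrium and approximation.** We are given a directed graph $G=(V,E)$, a source $s$, and terminals $t_1,\dots,t_k\ne s$ reachable from $s$. Parallel edges are allowed, and terminals may share a node. The capacities $c_e$ are scaled so that the smallest is 1. In Section 3, connection $j$ may also have an upper bound $u_j>0$ on its rate; otherwise $u_j=\infty$.

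A *routing* assigns to each $j$ a simple $s$-$t_j$ path $P_j$. Given rates $r$, the *load* of an edge is the total rate of the paths using it. The rates are *feasible* if $r\le u$ and no load exceeds its capacity. A *fractional allocation* is a vector $z\le u$ that can be delivered to the terminals by a flow respecting the capacities. One vector is *fairer* than another if it is lexicographically larger after both are sorted in increasing order. The protocol imposes the following condition.

> (†) The rates are the fairest feasible rates for the chosen paths.

We call these rates the *equilibrium* of the routing. A *bottleneck* for $j$ is a saturated edge of $P_j$ on which no rate exceeds $r_j$. We use the standard facts [1] that the equilibrium is unique, positive and computable in polynomial time, and that a feasible $r$ is the equilibrium exactly when every $j$ with $r_j<u_j$ has a bottleneck.

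Write $r_{(h)}$ for the $h$-th smallest entry of $r$, and $\Sigma_h(r)$ for the sum of the $h$ smallest entries. Following [5], $r$ is a *coordinate-wise* $C$-approximation to $z$ if $z_{(h)}\le Cr_{(h)}$ for all $h$. It is a *prefix-sum* $C$-approximation if $\Sigma_h(z)\le C\Sigma_h(r)$ for all $h$.

For unit capacities, let $\lambda$ be the fairest fractional allocation with entries at most 1. The cap is needed because no path carries more than one unit. The main theorem of [5] gives paths and rates that form a coordinate-wise 2-approximation to $\lambda$ and are in *2-approximate equilibrium*: raising any $r_j$ forces a decrease in some rate that is at most $2r_j$. Obtaining a good approximation under (†) is posed there as an open question.

These two guarantees do not imply a good equilibrium, as the following unit-capacity example shows. Take a path $a_1,b_1,a_2,b_2,\dots,a_{n^2},b_{n^2},w$. Add an edge from $s$ to each $a_i$, add $n$ parallel edges from $s$ to $w$, and join $w$ to $n$ new nodes holding $2n+1$ terminals each. Put one terminal at each $b_i$, and route it along $s,a_i,b_i$ at rate $1/2$. For each new node, route two terminals along the long path at rate $1/(4n)$, and route the others at rate $1/(2n)$ over an $s$-$w$ edge set aside for that node.

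Both guarantees hold for these rates. In equilibrium, however, every terminal receives $1/(2n+1)$, while $\lambda$ gives 1 to each $b_i$. The loss is $\Omega(\sqrt k)$ under either notion of approximation.

We know of no earlier guarantee of either kind under (†) for general graphs with terminals at arbitrary nodes. For load balancing, which corresponds to two-level graphs, a prefix-sum 2-approximation appears in [5]. When all terminals share one node, Harks, Hoefer, Schewior and Skopalik [4] find paths whose equilibrium has at least half the maximum throughput. Kumar and Kleinberg [6] and Goel and Meyerson [3] study such vector approximations when the rates may be chosen freely. Rounding theorems for unsplittable flow, from Dinitz, Garg and Goemans [2] to the recent work of Kumar and Swamy [7], take the demands as given, whereas our rates depend on the paths.

**Summary of results: Coordinate-wise approximation.** For unit capacities and no upper bounds, we give a polynomial-time algorithm whose routing has an equilibrium satisfying
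$$r_j=\Omega\!\left(\frac{\lambda_j}{\log^4(2/\lambda_j)}\right)\qquad\text{for every } j.$$
The loss for a terminal depends only on its own fair rate. Since $\lambda_j\ge 1/k$, this is a coordinate-wise $O(\log^4k)$-approximation, in the same setting and against the same benchmark as the theorem of [5].

The algorithm interleaves raising rates with choosing paths, as does the dual greedy algorithm of [4]. That algorithm postpones each bottleneck for as long as it can. Ours restricts the available routings and then creates each bottleneck as *early* as it can. This ensures that later choices never disturb a rate that has been fixed.

**Summary of results: Prefix-sum approximation.** With upper bounds $u_j$, an example in [5] forces a coordinate-wise loss of $\Omega(\sqrt k)$ against the fractional optimum. For prefix sums we obtain the following, for arbitrary capacities and upper bounds.

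- The equilibrium $r$ of a fairest routing satisfies $\Sigma_h(z)\le(1+z_{(h)})\Sigma_h(r)$ for every fractional allocation $z$ and every $h$. For rates at most 1 the factor is at most 2, and this is tight.
- For any rational $\omega>0$, in time polynomial in the input size and $1/\omega$, we find a routing whose equilibrium satisfies $\Sigma_h(z)\le(1+\omega)^2\Sigma_h(r)$ whenever $z_{(h)}\le\omega^2$.

With unit capacities and $\omega=1$, the second result is a prefix-sum 4-approximation to both $\lambda$ and the fairest unsplittable routing.

Exact equilibrium costs us the constant coordinate-wise factor of [5], and we leave open whether a constant is possible under (†). We also do not know how to attain the prefix-sum factor 2 in polynomial time.

**Organization.** Section 2 gives the coordinate-wise algorithm. Section 3 proves the two prefix-sum results, and does not depend on Section 2.

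## 2 Coordinate-Wise Approximation in Unit-Capacity Graphs

Throughout this section all capacities are 1, there are no upper bounds, and logarithms are to base 2. We divide a fractional flow into *channels*, and give rules for how connections may fill them. The rules keep every edge on a connection's path unsaturated until that connection has a good rate. We then construct an equilibrium that obeys the rules.

### Layers and Junctions

The first step combines the nested cuts of [5, 9] with the cycle canceling familiar from [8]. Let $g_i=2^{-i}$. For a function $f:E\to[0,1]$, call an edge *fractional* if $0<f_e<1$. For a node $v\neq s$, let $n_v$ be the number of terminals at $v$, let $d_v$ be the number of fractional edges at $v$, and let $\varepsilon_v$ be its inflow minus its outflow. We call $v$ a *junction* if $n_v\ge1$ or $d_v\ge3$.

**Lemma 2.1** *In polynomial time we can partition $V$ into layers $V_0,\dots,V_L$, with $s\in V_0$, and find $f:E\to[0,1]$ with acyclic support, such that the following hold.*

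*(i) If $t_j\in V_i$ then $g_i\le\lambda_j<2g_i$.*

*(ii) An edge of the support that joins two layers has value 1, and is directed toward the layer of larger index.*

*(iii) Inside $V_i$ all values are multiples of $g_i/2$. The fractional edges form a forest, ignoring directions, and its leaves are junctions.*

*(iv) A junction $v\in V_i$ has $g_i(d_v+n_v)/6\le\varepsilon_v\le d_v+n_v$. Every other node $v\ne s$ has $\varepsilon_v=0$.*

*Proof.* Compute a flow delivering $\lambda$ by Megiddo's algorithm. Let $L=\lceil\log k\rceil$. For $0\le i<L$, let $S_i$ be the set of nodes reachable in the residual graph from $s$ or from a terminal with $\lambda_j\ge g_i$. No terminal with $\lambda_j<g_i$ lies in $S_i$, since a small augmentation would give a fairer allocation. Edges leaving $S_i$ are saturated, and edges entering it are empty. Put $S_{-1}=\emptyset$, $S_L=V$ and $V_i=S_i\setminus S_{i-1}$. Then (i) and (ii) hold.

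Keep the flow between layers fixed. By flow integrality, we can make the flow inside $V_i$ a multiple of $g_i$ on every edge, with each terminal of $V_i$ receiving between $g_i$ and 1. Cancel directed cycles. While the fractional edges contain an undirected cycle, push flow around it until some edge reaches 0 or 1. These steps preserve divisibility and do not enlarge the support. The fractional edges now form a forest, with no edge in $V_0$. A leaf has non-integral excess, so it holds a terminal.

Root each tree at a leaf. On every tree edge in $V_i$, move $g_i/2$ units toward the root: add this amount if the edge points toward the root, and subtract it otherwise. The edge remains fractional. The excess of the root grows by $g_i/2$, and that of any other tree node changes by $(d_v-2)g_i/2$. In particular, nodes other than junctions keep excess zero.

A junction now has $\varepsilon_v\ge g_in_v$ if $d_v=0$, and $\varepsilon_v\ge g_i(n_v+d_v/2-1)$ otherwise. As $n_v\ge1$ or $d_v\ge3$, the relevant bound is at least $g_i(d_v+n_v)/6$. Finally, $\varepsilon_v\le n_v+d_vg_i/2$. ■

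From now on we discard the edges with $f_e=0$. The remaining edges between layers are called *cut edges*.

### Constructing the Channels

The *lanes of layer $i$* are the $i+2$ intervals
$$(2^{-m},2^{1-m}]\quad(1\le m\le i+1)\qquad\text{and}\qquad(0,2^{-i-1}].$$
They partition $(0,1]$ and refine the lanes of every layer of smaller index. We write $|J|$ for the length of a lane $J$. For a multiple $a\in(0,1)$ of $g_i/2$, let $B(a)$ be the union of the lanes $(2^{-m},2^{1-m}]$ for which the $m$-th binary digit of $a$ is 1.

We give each edge a set $I_e$ of measure $f_e$:

- If $f_e=1$, then $I_e=(0,1]$.
- If $e$ is a tree edge pointing toward its root, then $I_e=B(f_e)$.
- If $e$ is a tree edge pointing away from its root, then $I_e=(0,1]\setminus B(1-f_e)$.

Consider a node $v\ne s$. An *in-slot* of $v$ is a pair $(e,J)$, where $e$ enters $v$ and $J\subseteq I_e$ is a lane of the layer of $v$. *Out-slots* are defined likewise for edges leaving $v$. For each lane, match as many in-slots as possible with out-slots of the same lane.

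**Lemma 2.2** *Only junctions have unmatched slots. A junction $v\in V_i$ has at most $2(i+2)(d_v+n_v)$ of them. The total length of its unmatched in-slots exceeds that of its unmatched out-slots by $\varepsilon_v$.*

*Proof.* Let $\Delta$ be the sum of the indicator functions of $I_e$ over edges entering $v$, minus the corresponding sum over edges leaving $v$. It is constant on each lane, where $|\Delta|$ counts the unmatched slots. Its integral is $\varepsilon_v$, which proves the last statement. Any two values of $\Delta$ differ by at most $d_v$. Hence $|\Delta|\le\varepsilon_v+d_v\le2(d_v+n_v)$, which proves the second.

If $v$ is not a junction, then $\varepsilon_v=0$ and $d_v\in\{0,2\}$, so it suffices to show that $\Delta$ is constant. This is clear if $d_v=0$. If $d_v=2$, the signed flows toward the root on the two tree edges are congruent modulo 1 to a common $a\in(0,1)$. Each of the corresponding signed indicators is $\mathbf 1_{B(a)}$ or $\mathbf 1_{B(a)}-1$. They enter $\Delta$ with opposite signs, so $\Delta$ is constant. ■

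A *channel* is a lane $J$ together with a path that we trace *backwards*, toward $s$. Suppose the channel arrives at $v$ through an edge $e$ leaving $v$. If $v=s$, it ends. Otherwise it occupies the out-slot $(e,J')$ with $J\subseteq J'$. If this slot is matched, the channel continues along the edge of the matching in-slot. If not, it ends at the junction $v$. There are two kinds of channels.

- Each unmatched in-slot $(e,J)$ of a junction in $V_i$ starts a *junction channel of layer $i$*, with lane $J$ and first edge $e$. If this channel traverses a cut edge, it stops there, and that edge is declared a *gate of layer $i$*. The head of such a gate lies in $V_i$.
- Each gate $e$ of layer $i$ starts $i+2$ *gate channels of layer $i$*, one for each lane of that layer. They begin by arriving at the tail of $e$ through $e$, but are not counted as traversing $e$.

Any channel that traverses a gate ends at that gate. Gate channels pass through other cut edges without stopping.

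Call the junctions and gates *hubs*. The channels form an acyclic network on the hubs and $s$. A *route* for connection $j$ is a path in this network from the junction $t_j$ to $s$, and a *partial route* is an initial segment of one. Read in reverse, a route is a simple $s$-$t_j$ path in $G$.

**Lemma 2.3** *The channels traversing an edge $e$ have disjoint lanes contained in $I_e$. The same holds for the channels arriving at its tail through $e$. A junction channel that traverses an edge with head in $V_i$, or ends at a junction in $V_i$, belongs to layer $i$.*

*Proof.* Use induction in reverse topological order. An in-slot either inherits the channels of one out-slot with the same lane, or carries one new channel. The channels arriving through $e$ are those traversing it, unless $e$ is a gate, in which case their lanes partition $(0,1]$. The last statement holds because a junction channel stops at its first cut edge. ■

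### Loading the Channels

For layer $i$, set $p_i=32(i+2)$ and
$$\alpha_i=g_i/p_i,\qquad \tau_i=g_i/p_i^2,\qquad \beta_i=g_i/p_i^3,\qquad \rho_i=g_i/p_i^4 .$$
All four sequences decrease with $i$. Suppose the connections have sizes $a_j$ and partial routes. We impose the following rules.

> (R1) In a junction channel of layer $i$ with lane $J$, the sum of $\min(a_j,\tau_i)$ is at most $|J|-\alpha_i$.
>
> (R2) In a gate channel of layer $i$ with lane $J$, every size is at most $4|J|$. After one largest size is omitted, the rest sum to at most $|J|-\beta_i$.

We call $\alpha_i$ or $\beta_i$, respectively, the *reserve* of the channel. Empty channels obey the rules, since $|J|\ge g_i/2$. The rules remain true if connections are removed or sizes are decreased.

Rule (R2) lets a channel overflow its lane, and we need to bound the total overflow. Let $\phi(y)=y(5+\log(1/y))$, which is increasing on $(0,1]$. For $0<y\le 1$, any family of disjoint lanes, from any layers, satisfies
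$$\sum_J\min(y,4|J|)\le y+\sum_{m\ge1}\min(y,2^{2-m})\le\phi(y).\tag{1}$$
The first inequality holds because at most one of the lanes has left endpoint 0. For the second, at most $2+\log(1/y)$ terms of the series equal $y$, and the others sum to less than $2y$. Also $5+\log(1/\rho_i)=i+25+4\log(i+2)\le p_i/2$, so
$$\phi(\tau_i)\le\alpha_i/2,\qquad \phi(\rho_i)\le\beta_i/2.\tag{2}$$

**Lemma 2.4** *Assume that the rules hold, that $e$ has its head in $V_i$, and that all sizes are at most $y\le\tau_i$. If a channel with reserve $R$ traverses $e$, then the load of $e$ is at most $1+\phi(y)-R$.*

*Proof.* The junction channels on $e$ belong to layer $i$, so (R1) truncates none of their sizes. Hence each channel on $e$ carries at most $|J|+\min(y,4|J|)$, less its reserve. Sum over these channels, using Lemma 2.3 and (1). ■

The next lemma says that a largest connection can always take another step, however the others have been placed within the rules.

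**Lemma 2.5** *Assume that the rules hold and all sizes are at most $y\le1$. Suppose the partial route of a connection of size $y$ ends at a hub. If that hub is a gate, assume that its load is at most 1. Then the partial route can be extended by one channel without breaking the rules.*

*Proof.* We omit the subscript of the hub's layer $i$.

First let the hub be a junction $v$, and measure each connection by $\min(a_j,\tau)$. By Lemma 2.3 and (1), an unmatched out-slot with lane $J$ brings at most $|J|+\phi(\tau)$ to $v$. The terminals at $v$ add at most $n_v\tau$. If no extension is possible, the channel of each unmatched in-slot with lane $J$ already carries more than $|J|-\alpha-\tau$. Both $\phi(\tau)$ and $\alpha+\tau$ are at most $2\alpha$. Comparing the two totals by Lemma 2.2 gives
$$\varepsilon_v\le n_v\tau+4(i+2)(d_v+n_v)\alpha\le 5(i+2)(d_v+n_v)\alpha=\tfrac5{32}\,g\,(d_v+n_v).$$
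This contradicts Lemma 2.1(iv).

Now let the hub be a gate, and call one of its channels *eligible* if $y\le4|J|$. The new connection is a largest one, so we only need an eligible channel currently carrying at most $|J|-\beta$. Note that $(i+2)\beta=\tau/32$.

Suppose $y\ge\tau$. The other connections on the gate have total size at most $1-y$. The ineligible lanes have total length less than $y/2$. Thus the sum of $|J|-\beta$ over eligible channels is at least $1-y/2-\tau/32>1-y$, and one of them has room.

Suppose $y<\tau$. Then every channel is eligible. By definition, the gate is traversed by a junction channel of layer $i$. Lemma 2.4 and (2) bound its load by $1-\alpha/2$. This is less than $1-\tau/32=\sum_J(|J|-\beta)$, so again some channel has room. ■

### Creating Bottlenecks Early

The algorithm maintains a set of *frozen* connections, each with a final route and a positive rate $r_j$. The other connections are *active*. Initially all are active. We keep the invariant that the frozen connections, taken alone, obey the rules and the capacities.

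At *level* $y>0$, give size $y$ to each active connection and size $\min(r_j,y)$ to each frozen one. Call $y$ *critical* if the active connections can be routed so that, at level $y$, the rules hold and some edge used by an active connection has load at least 1. This definition does not require the capacities to be respected.

**Lemma 2.6** *If the invariant holds and some connection is active, there is a smallest critical level.*

*Proof.* Start with $y=1$, and visit the hubs in topological order toward $s$. At each hub, use Lemma 2.5 to extend, one at a time, the active connections that have reached it.

If we come to a gate with load above 1, we first lower $y$ until that load is exactly 1. This is possible by continuity, and it preserves the rules. Such a gate carries an active connection, by the invariant. Its set of users does not change in later steps.

At the end all routes are complete. If $y$ was never lowered, any edge on an active route has load at least 1. Otherwise, the last gate that lowered $y$ has load 1. So a critical level exists.

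For a fixed choice of routes that witnesses some critical level, consider the first level at which an edge on an active route has load 1. The rules still hold there, so this is the smallest level witnessed by these routes. There are finitely many choices of routes. ■

In each round, the algorithm finds the smallest critical level $y^*$, together with routes and an edge $e^*$ witnessing it. It freezes the active connections that use $e^*$, on these routes and at rate $y^*$. The routes of the other active connections are discarded. After at most $k$ rounds, every connection is frozen.

**Lemma 2.7** *The levels $y^*$ do not decrease from round to round, and the invariant is maintained. The final rates are the equilibrium of the final routing.*

*Proof.* Suppose some $y<y^*$ were critical after a round. At level $y$, the newly frozen connections have size $y$, just as if they were active. Thus $y$ was critical before the round, a contradiction. So the levels do not decrease, and at level $y^*$ each frozen connection has its full rate.

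In the witnessing routes, no edge used by an active connection has load above 1. Otherwise a slightly smaller level would be critical. The remaining edges carry only frozen connections. Hence the invariant is maintained.

After the round, $e^*$ is saturated by frozen connections, and the new ones have the largest rate on it. By the invariant, no connection frozen later uses $e^*$. Every connection therefore has a bottleneck in the final routing. ■

**Theorem 2.8** *In a unit-capacity directed graph without upper bounds on rates, one can find in polynomial time a routing whose equilibrium satisfies*
$$r_j\ \ge\ \frac{\lambda_j}{2^{21}\log^4(8/\lambda_j)}\qquad\text{for every } j.$$
*In particular, the equilibrium is a coordinate-wise $O(\log^4k)$-approximation to $\lambda$.*

*Proof.* Let $t_j\in V_i$, and suppose $j$ is frozen at a level $y^*\le\rho_i$. Every channel on its route belongs to a layer of index at most $i$, and so has reserve at least $\beta_i$. The head of $e^*$ lies in a layer $i'\le i$, and $\rho_i\le\tau_{i'}$. By Lemma 2.4 and (2), the load of $e^*$ is at most $1+\phi(\rho_i)-\beta_i<1$, a contradiction. Hence $r_j>\rho_i$. The stated bound follows from $g_i>\lambda_j/2$ and $i+2<\log(8/\lambda_j)$.

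It remains to implement a round. Let $F(e)$ be the load of the frozen connections on $e$. By the proof of Lemma 2.7, $y^*=(1-F(e))/n$ for some edge $e$ and some $n\in\{1,\dots,k\}$. We test every positive candidate of this form.

At a fixed level, all active connections have the same size. The rules then amount to an integer limit on the number of active connections in each channel. So the permitted choices of routes correspond to integral flows in the channel network, which has polynomial size. For each edge $e$, a minimum-cost flow with cost $-1$ on the channels traversing $e$ maximizes the number of active connections on $e$. This decides whether the level is critical, and supplies a witness.

Each round multiplies the common denominator of the rates by at most $k$, so all numbers have polynomial length. ■

## 3 Prefix-Sum Approximation with General Capacities

We now allow any capacities $c_e\ge1$ and any upper bounds $u_j$. Both results of this section come from finding a well-used cut behind which all the poorly served terminals lie.

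Let $r$ be the equilibrium of a routing, and let $x>0$. The *rates at level $x$* are $r^x_j=\min(r_j,x)$. Connection $j$ is *blocked* at level $x$ if $r_j<\min(u_j,x)$. The bottleneck of a blocked connection is still saturated by $r^x$. Therefore $r^x$ is the equilibrium of the same routing under the upper bounds $\min(u_j,x)$.

For $X\subseteq V\setminus\{s\}$, let $\delta(X)$ be the set of edges entering $X$. We call $X$ a *$C$-cut at level $x$* if it contains all terminals blocked at that level and
$$c(\delta(X))\le C\sum_{t_j\in X}r^x_j .$$

**Lemma 3.1** *Let $z$ be a fractional allocation with $z_{(h)}>0$, and let $C\ge1$. If there is a $C$-cut at level $x=z_{(h)}/C$, then $\Sigma_h(z)\le C\Sigma_h(r)$.*

*Proof.* Every terminal outside the cut $X$ has $r^x_j=\min(u_j,x)$. Hence
$$\sum_j\min(z_j,Cx)\le c(\delta(X))+\sum_{t_j\notin X}\min(u_j,Cx)\le C\sum_jr^x_j .$$
The left side equals $\Sigma_h(z)+(k-h)Cx$. The right side is at most $C\Sigma_h(r)+(k-h)Cx$. ■

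If $z_{(h)}=0$ then $\Sigma_h(z)=0$, so we ignore this case below.

### The Fairest Routing

The next proof adapts the rerouting argument that Morell and Skutella [10] used for their short proof of the Dinitz-Garg-Goemans bound.

**Lemma 3.2** *A fairest routing has a $\frac1{1-x}$-cut at every level $x\in(0,1)$.*

*Proof.* Fix the rates $a=r^x$, and consider all routings for which $a$ is feasible. In such a routing, call an edge *light* if its load is less than $c_e-x$. Call a node *open* if it can be reached from $s$ along light edges.

A *move* takes an open node $v$ on some $P_j$, replaces the part of $P_j$ before $v$ by a light path, and removes any cycles. Moves keep $a$ feasible. There are finitely many routings, so some nonempty family $\mathcal K$ of them is closed under moves and strongly connected by moves. Let $X$ be the set of nodes that are open in no member of $\mathcal K$. Then $s\notin X$.

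Every blocked terminal lies in $X$. Otherwise we could move it onto a light path and then raise its rate slightly. The resulting feasible vector would have the same entries below $r_j$ as $r$ has, and fewer entries equal to $r_j$. It would thus be fairer than $r$.

Within $\mathcal K$, light paths from $s$ avoid $X$, so no move adds a user to an edge with an end in $X$. By strong connectivity, each such edge has the same users throughout $\mathcal K$.

An edge entering $X$ is not light when its tail is open, and so it is never light in $\mathcal K$. An edge leaving $X$ has no users, since a move at its head would remove one. Therefore
$$\sum_{t_j\in X}a_j\ \ge\sum_{e\in\delta(X)}(c_e-x)\ \ge\ (1-x)\,c(\delta(X)).\qquad ■$$

Taking $x=z_{(h)}/(1+z_{(h)})$ and applying Lemma 3.1 gives the following.

**Theorem 3.3** *Let all capacities be at least 1, and let $r$ be the equilibrium of a fairest routing. Then $\Sigma_h(z)\le(1+z_{(h)})\Sigma_h(r)$ for every fractional allocation $z$ and every $h$.*

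For tightness, take $n$ parallel unit edges from $s$ to a node holding $qn+1$ terminals. Fractionally, each terminal receives $n/(qn+1)$, which tends to $1/q$. In any routing, some terminal receives at most $1/(q+1)$. The ratio for $h=1$ thus approaches $1+1/q$, which is 2 when $q=1$.

### Constructing the Cuts in Polynomial Time

The proof of Lemma 3.2 gives no polynomial bound on the number of moves. Our algorithm instead finds each cut fractionally, and then rounds by the following theorem.

**Theorem 3.4 ([2])** *Given a flow $f$ from one source that meets demands of size at most $x$, one can find in polynomial time a single path for each demand, within the support of $f$, so that every edge has load at most $f_e+x$.*

**Lemma 3.5** *Let $0<\gamma\le\kappa$. Suppose given demands can be met from $s$ by a flow bounded by $\kappa c$. In polynomial time we can find such a flow $f$ and a node set $Z\not\ni s$ such that $f_e\ge\gamma c_e$ on edges entering $Z$, $f_e=0$ on edges leaving $Z$, and $f_e\le\gamma c_e$ on edges with both ends outside $Z$.*

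*Proof.* Among these flows, minimize $\sum_e(f_e-\gamma c_e)^+$ by linear programming, and cancel directed cycles. Form a residual graph with a forward arc when $f_e<\gamma c_e$ and a backward arc when $f_e>0$. Let $Z$ be the set of nodes that are unreachable from $s$ in this graph. The first two properties follow.

Suppose an edge $e$ with $f_e>\gamma c_e$ has its head outside $Z$. Add a little flow along a residual path to that head, and remove the same amount from a flow-carrying path that starts at $s$ and ends with $e$. This lowers the objective, a contradiction. ■

Fix $\omega>0$, and set
$$\gamma=\frac1{1+\omega},\qquad x_0=\frac{\omega^2}{(1+\omega)^2},\qquad x_m=\frac{\omega^2}{2\omega(1+\omega)+(1+\omega)^m}\quad(m\ge1).$$
The levels $x_m$ decrease with $m$, and $\gamma\le1-x_m$. Substitution shows that
$$\frac{x_0}{x_1}(\gamma+x_1)=1,\qquad \frac{x_{m-1}}{x_m}(\gamma+x_m)=1-x_{m-1}\quad(m\ge2).\tag{3}$$
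Moreover,
$$1+\frac{x_m}\gamma\le1+\frac{\omega^2}{\omega+(1+\omega)^{m-1}}=\frac{1+\omega(1+\omega)^{2-m}}{1+\omega(1+\omega)^{1-m}},$$
and telescoping gives
$$\prod_{m\ge2}(1+x_m/\gamma)\le1+\omega.\tag{4}$$

Let $M\ge1$ be the least index with $(k+1)x_M\le1$. The algorithm runs phases $m=M,M-1,\dots,1$, starting from an arbitrary routing and $X_{M+1}=\emptyset$. At the start of phase $m$ it maintains two properties, where $S=V\setminus X_{m+1}$.

(a) No path leaves $X_{m+1}$.

(b) At level $x_m$, each edge with both ends in $S$ has load at most $(1-x_m)c_e$.

Both hold initially. In phase $m$, compute the current rates $a=r^{x_m}$, and let $v_j$ be the last node of $P_j$ in $S$. Apply Lemma 3.5 in $G[S]$, with demand $a_j$ at $v_j$ and $\kappa=1-x_m$, to obtain $f$ and $Z$. Round $f$ by Theorem 3.4, and replace the part of each $P_j$ before $v_j$ by the resulting path. Set $X_m=X_{m+1}\cup Z$.

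**Lemma 3.6** *Phase $m$ leaves $r^{x_m}$ unchanged, and properties (a) and (b) are maintained. In the final routing no path leaves $X_m$, and every terminal blocked at level $x_{m-1}$ lies in $X_m$.*

*Proof.* After rounding, an edge of $G[S]$ has load at most $(1-x_m)c_e+x_m\le c_e$ under $a$. Other edges keep their users, so $a$ is feasible. By (b), the bottlenecks of $a$ lie outside $G[S]$, and hence they survive. Thus $a$ is still the equilibrium under the bounds $\min(u_j,x_m)$, so $r^{x_m}$ is unchanged.

No path leaves $X_m$, since $f$ vanishes on edges leaving $Z$. Later phases alter only edges with both ends outside $X_m$, so this remains true.

Just after phase $m$, an edge with both ends outside $X_m$ has load at most $(\gamma+x_m)c_e$ at level $x_m$. At a level $x\ge x_m$, its load is at most $x/x_m$ times this bound. By (3), this gives (b) for the next phase. It also shows that such an edge is unsaturated at every level below $x_{m-1}$. So the path of a connection blocked at level $x_{m-1}$ meets $X_m$, and therefore ends in $X_m$. Later phases do not change the rates at level $x_{m-1}$. ■

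Rounding may leave some edges of a cut underused. We show that this deficit stays bounded over all phases. Let $r$ now denote the final equilibrium, and let $\ell_m(e)$ be the final load of $e$ at level $x_m$. Define
$$A_m=\sum_{t_j\in X_m}r_j^{x_m}=\sum_{e\in\delta(X_m)}\ell_m(e),\qquad D_m=\sum_{e\in\delta(X_m)}(\gamma c_e-\ell_m(e))^+ ,$$
with $A_{M+1}=D_{M+1}=0$. The loads in these sums are already determined at the end of phase $m$.

**Lemma 3.7** *For $1\le m\le M$ we have $c(\delta(X_m))\le(1+\omega)^2A_m$.*

*Proof.* Take $f$ and $Z$ from phase $m$. Split $\delta(X_m)$ into the set $N$ of edges with head in $Z$, and the remaining edges, which belong to $\delta(X_{m+1})$. Loads grow with the level, so the remaining edges contribute at most $D_{m+1}$ to $D_m$.

Both $\sum_Nf_e$ and $\sum_N\ell_m(e)$ equal the total demand in $Z$, and $f_e\ge\gamma c_e$ on $N$. Therefore
$$\gamma\,c(\delta(X_m))\le A_m+D_{m+1}.\tag{5}$$
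The same facts give
$$\sum_N(\gamma c_e-\ell_m(e))^+\le\sum_N(f_e-\ell_m(e))^+=\sum_N(\ell_m(e)-f_e)^+\le x_m|N|\le x_m\,c(\delta(X_m)).$$
Combining this with (5), we obtain
$$A_m+D_m\le(1+x_m/\gamma)(A_m+D_{m+1}).$$
Since $A_{m+1}\le A_m$, downward induction on $m$ yields
$$A_m+D_{m+1}\le A_m\prod_{i=m+1}^M(1+x_i/\gamma).$$
The product is at most $1+\omega$ by (4), and the lemma follows from (5). ■

**Theorem 3.8** *Let all capacities be at least 1, and let $\omega>0$ be rational. In time polynomial in the input size and $1/\omega$, one can find a routing whose equilibrium $r$ satisfies $\Sigma_h(z)\le(1+\omega)^2\Sigma_h(r)$ for every fractional allocation $z$ and every $h$ with $z_{(h)}\le\omega^2$.*

*Proof.* Let $C=(1+\omega)^2$ and $x=z_{(h)}/C$, so that $x\le x_0$. If $x\le x_M$, all loads at level $x$ are below 1. No connection is blocked, and the empty set is a $C$-cut. Otherwise $x_m\le x\le x_{m-1}$ for some $m$, and $X_m$ is a $C$-cut at level $x$ by Lemmas 3.6 and 3.7. In both cases Lemma 3.1 applies.

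Since $1/x_m\ge(1+\omega)^{m-2}$, there are at most $3+\log(k+1)/\log(1+\omega)$ phases. Each computes one equilibrium, solves one linear program, and rounds once. Only paths and a node set pass between phases, so all numbers have polynomial length. ■
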